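\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}

\title{The Price of Small Memory in Broadcasting Timely Updates to Mobile Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An access point (AP) broadcasts updates to $N$ mobile users over adversarial channels. It chooses among $M\ge2$ power levels with costs $1\le C_1\le\dots\le C_M$ and pays for energy plus the average age of information. Hsu's algorithms for this problem keep no per-user state and guarantee a competitive ratio of order $C_M/C_1$. We ask how far this can be improved by an AP that sees all present channel states but carries only $B$ bits between slots. Suppose that $C_1$ and $C_M/C_1$ are large (polynomial in $N$ suffices) and that $B$ lies between orders $\log^2(NC_M)$ and $N/\log^2(NC_M)$. Then the best ratio is $\Theta((N/B)^2)$ for deterministic algorithms and $\Theta(N/B)$ for algorithms with a free read-only random string. The quadratic lower bound also covers every randomized rounding of deterministically computed transmission probabilities, which is Hsu's method. For fixed costs with $C_1\ge(C_M/C_1)^{5/2}$ and $o(N)$ bits, the best ratio of that method is $\Theta(\sqrt{C_M/C_1})$, and a periodic broadcast that ignores the channels attains it.
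\end{abstract}

\section{Introduction}
Many mobile applications are useful only while their data is fresh, and the \textit{age of information} \cite{kaul} is the usual measure of freshness. When several users want the same data, an access point (AP) can refresh them with one broadcast. A stronger broadcast reaches more users but takes more energy. Hsu \cite{hsu} formulated this trade-off for $N$ arbitrarily moving users and power levels with costs $C_1\le\dots\le C_M$. That work gives an online algorithm and a channel-agnostic algorithm, both with competitive ratio
\[
1+\frac{1}{(1+1/C_M)^{\lfloor C_1\rfloor}-1}.
\]
For $C_1\ge1$, this is $\Theta(C_M/C_1)$.

Two features of these algorithms motivate our study. They keep no per-user state, and the one that observes the channels has the same guarantee as the one that does not. We show that these features are connected. A cheap broadcast is worthwhile when it reaches stale users, so the AP can exploit it only by remembering who has been served. We therefore ask for the best competitive ratio of an AP with $B$ bits of memory.

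Earlier competitive analyses of the age-energy trade-off do not restrict memory. For one user on an ON-OFF channel, see \cite{tseng} and the deterministic $3$-competitive algorithm in \cite{liu}. Hsu and Tseng \cite{hsutseng} show that a ratio linear in the cost spread is asymptotically optimal for one device, when aging is also adversarial and the present cost is hidden. The multi-user lower bounds in \cite{banerjee} concern unicast scheduling without energy costs. Memory has been studied for other online problems, including paging \cite{raghavan}, load balancing \cite{gamarnik}, and learning with experts \cite{srinivas,woodruff}. The last two works move a small pool through a large population, an idea that we reuse. In our problem, however, every member of the population needs repeated service, and the adversary controls when it can be served cheaply.

Our main contribution is a pair of lower bounds with matching algorithms. For sufficiently large $C_1$ and $C_M/C_1$, deterministic algorithms have ratio $\Omega((N/B)^2)$ and randomized algorithms have ratio $\Omega(N/B)$. Thus a constant ratio for all costs requires $\Omega(N)$ bits. Both bounds are tight up to absolute constants when $B$ is between orders $\log^2(NC_M)$ and $N/\log^2(NC_M)$, where read-only random bits are not counted as memory. The quadratic bound persists when transmission probabilities are computed deterministically and then rounded at random, as in \cite{hsu}. For a fixed cost spread, large $C_1$, and $o(N)$ bits, that method can improve the guarantee from $\Theta(C_M/C_1)$ to $\Theta(\sqrt{C_M/C_1})$ and no further.

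\section{System Overview}

\subsection{Network Model}
We use the network of \cite{hsu}. There are users $1,\dots,N$, slots $1,\dots,T$, and $M\ge2$ power levels. In slot $t$, the AP makes a decision $d(t)\in\{0,\dots,M\}$, where $0$ means silence. Let $\ell_i(t)\in\{1,\dots,M\}$ be the lowest level that user $i$ can decode. The user is \textit{served} in slot $t$ if $d(t)\ge\ell_i(t)$. The present channel state is $s(t)=(\ell_1(t),\dots,\ell_N(t))$, and the \textit{pattern} $\mathbf{s}=(s(1),\dots,s(T))$ is arbitrary.

\subsection{Age Model}
The age of user $i$ starts at $a_i(0)=0$. We have $a_i(t)=0$ if the user is served in slot $t$, and $a_i(t)=a_i(t-1)+1$ otherwise.

\subsection{Problem Formulation}
Level $k$ costs $C_k$, where $C_0=0$ and $1\le C_1\le\dots\le C_M$. The total cost of a schedule is
\[
J=\sum_{t=1}^T\Bigl(C_{d(t)}+\frac1N\sum_{i=1}^Na_i(t)\Bigr).
\]
Every slot costs at least one, so $J\ge T$. Let $\OPT$ be the minimum total cost for the given pattern. The \textit{competitive ratio} of an algorithm is the least $\gamma$ such that $\E J\le\gamma\,\OPT$ for all horizons and patterns. The pattern does not depend on the algorithm's random choices.

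A \textit{$B$-bit algorithm} has a state $\sigma(t)\in\{0,1\}^B$, with $\sigma(0)$ fixed, and acts by
\[
(d(t),\sigma(t))=f_t(\sigma(t-1),s(t),\omega).
\]
The functions $f_t$ are arbitrary, and $\omega$ is a read-only random string. The algorithm is \textit{deterministic} if it ignores $\omega$. Thus the clock, the present channel state, and all computation within a slot are free. Any information about the ages must be kept in the state. (The formulation in \cite{hsu} allows access to the ages, but the two algorithms proposed there never read them.)

A \textit{$B$-bit rounding algorithm} is a randomized online algorithm whose transmission probabilities are determined by a deterministic $B$-bit state. That is, for some functions $f_t,p_t$ and every pattern,
\begin{align*}
\sigma(t)&=f_t(\sigma(t-1),s(t))\in\{0,1\}^B,\\
\Pr[d(t)\ne0]&=p_t(\sigma(t-1),s(t)).
\end{align*}
The rounding may correlate the decisions in any way and may use unlimited additional memory. Deterministic $B$-bit algorithms are a special case. Both algorithms of \cite{hsu} follow this template.\footnote{Their probabilities are determined by the numbers $\max_i\ell_i(\tau)$, $\tau\le t$. Over $T$ slots, $T\lceil\log_2M\rceil$ bits therefore suffice for every $N$. The proof of Theorem~\ref{thm:det} can be run with $T\le C_1$.}

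All constants hidden in $O$, $\Omega$, and $\Theta$ are absolute.

\section{Lower Bounds}
Section~\ref{sec:det} treats rounding algorithms, and Section~\ref{sec:rand} treats general randomized algorithms. Both constructions use only two channel conditions. We say that a slot \textit{offers} a set $S$ of users if $\ell_i(t)=1$ for $i\in S$ and $\ell_i(t)=M$ for $i\notin S$.

\subsection{Deterministic and Rounding Algorithms}\label{sec:det}
The adversary hides a set $H$ containing a constant fraction of the users and divides time into frames. While the AP is willing to transmit to some set disjoint from $H$, the adversary offers that set, which wastes energy. An AP that refuses all such sets must also refuse a set containing all but $O(B)$ users of $H$, on average, because its state says little about $H$. The adversary then offers this set, and the offline schedule takes it.

Put $K\approx N/B$. The omitted users form an $O(1/K)$ fraction of the population, so the offline schedule can afford to let them wait $K$ frames. The AP therefore reaches only $O(B/K)=O(N/K^2)$ users of $H$ per frame. This waiting is the reason for the square below.

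\begin{theorem}\label{thm:det}
Every $B$-bit rounding algorithm has competitive ratio
\[
\Omega\left(\min\left\{\Bigl(\frac{N}{B+1}\Bigr)^2,\ \sqrt{\frac{C_M}{C_1}},\ C_1^{1/5}\right\}\right).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:det}.
\end{proof}

\subsection{Randomized Algorithms}\label{sec:rand}
If the state is random, the adversary cannot tell which users the AP is watching. One factor of $N/B$ remains, even for channels that are i.i.d.\ over slots with an unknown distribution.

\begin{theorem}\label{thm:rand}
Suppose that $1\le K\le N/(B+1)$, $C_1\ge NK^4$, and $C_M\ge NK^2C_1$. Then every $B$-bit algorithm has competitive ratio at least $K/288$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rand}.
\end{proof}

Both proofs work for arbitrarily long horizons, so an additive constant in the definition of the ratio would not help.

\section{Scheduling Algorithm Design}
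Section~\ref{sec:tracker} describes a tracker, which watches a few users at a time. Section~\ref{sec:online} combines several trackers to match the lower bounds. Section~\ref{sec:agnostic} analyzes periodic broadcast and collects the tight results.

\subsection{Tracker}\label{sec:tracker}

\begin{algorithm}[t]
Start with an empty pool and $z\leftarrow2$\;
\For{each round, consisting of the next $z$ slots}{
Assign the users to buckets $1,\dots,z/2$, mark them unvisited, and set $\beta\leftarrow1$\;\label{l:bucket}
\For{each slot $t$ of the round}{
For each token, increase its counter $h$ by one if $2^{h+1}$ divides $t$\;\label{l:counter}
\If{$\beta\le z/2$}{
\While{the pool has fewer than $m$ tokens and bucket $\beta$ has an unvisited user}{
Visit the lowest-indexed such user $i$\;
Discard the token created $D$ visits earlier in this round, if present\;\label{l:discard}
If $i$ has no token, give it one with $h=0$\;
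}
If the pool has fewer than $m$ tokens, set $\beta\leftarrow\beta+1$\;\label{l:advance}
}
Propose the largest $k\in\{0,\dots,M\}$ satisfying Eq.~(\ref{eq:test})\;\label{l:propose}
Remove the tokens of all $i$ with $\ell_i(t)\le k$\;\label{l:remove}
}
If $\beta>z/2$, the round succeeds and $z\leftarrow2$. Otherwise, it fails and $z\leftarrow2z$\;
If $D<\infty$, discard all tokens\;\label{l:empty}
}
\caption{Tracker with parameters $(m,w,D)$.}\label{alg}
\end{algorithm}

The tracker in Alg.~\ref{alg} has a capacity $m\le N$, a weight $w>0$, and a discard limit $D\le\infty$. It keeps a pool of at most $m$ \textit{tokens}, each naming a different user. In every round it tries to visit all users and give each a token. It pauses whenever the pool is full.

A token carries a counter $h$, and $2^h$ approximates the time it has waited. This is a dyadic time stamp of the kind used for sliding windows \cite{datar}. The tracker proposes the largest level $k$ for which
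\begin{equation}\label{eq:test}
\frac wN\sum_{\text{tokens }(i,h):\ \ell_i(t)\le k}4^h\ \ge\ C_k.
\end{equation}
Level $0$ always qualifies. Balancing accumulated waiting against a service cost is standard \cite{dooly}, and the simulation baseline Greedy~2 in \cite{hsu} applies a related rule to all $N$ users.

The two versions of the tracker differ only in Line~\ref{l:bucket}. The \textit{deterministic} version puts every user in bucket $1$. The \textit{randomized} version assigns the users independently and uniformly, afresh in each round. Since a slot works on at most one bucket, each user's visit time is then spread over the round.

\subsection{Online Scheduling Algorithm}\label{sec:online}
Storing a user index for each token would lose a logarithmic factor. With a small discard limit, a token instead belongs to a recently visited user and is cheap to describe. Smaller trackers with larger limits can look after the users whose tokens are discarded.

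Let $\lambda=2^q$ be the least power of two that is at least $\log_2(4NC_M)$. Choose a power of two $m$ with $\lambda\le m\le N$, and put $K=N/m$. The AP runs trackers $j=1,\dots,q$ with
\begin{equation}\label{eq:param}
m_j=\frac m{2^j},\quad w_j=\frac K{2^j},\quad
D_j=\begin{cases}16^jm_j&\text{if }j<q,\\ \infty&\text{if }j=q.\end{cases}
\end{equation}
The trackers ignore one another, and $d(t)$ is their largest proposal.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c_0$ such that, if $c_0\lambda^2\le B\le N$, a suitable $m$ makes this a $B$-bit algorithm with competitive ratio
\begin{align*}
&O\bigl((N/B)^2+\lambda^2\bigr)&&\text{in the deterministic version,}\\
&O\bigl(N/B+\lambda^2\bigr)&&\text{in the randomized version.}
\end{align*}
Moreover, for all $N$ and all costs, one deterministic tracker with parameters $(N,1,\infty)$ uses $O(N\log\lambda+\lambda)$ bits and has ratio $O(1)$.
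\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The last statement confirms that the growth of our lower bounds is caused by the memory restriction.

\subsection{Channel-Agnostic Scheduling Algorithm}\label{sec:agnostic}
The \textit{periodic} algorithm uses level $M$ when $\lceil\sqrt{C_M}\rceil$ divides $t$ and is silent otherwise. It is a deterministic $0$-bit algorithm.

\begin{theorem}\label{thm:periodic}
The periodic algorithm has competitive ratio at most $16\sqrt{C_M/C_1}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:periodic}.
\end{proof}

Combining Theorems~\ref{thm:det}--\ref{thm:periodic}, with $K=N/(B+1)$ in Theorem~\ref{thm:rand}, gives the following.

\begin{corollary}
Let $\rho=C_M/C_1$.
\begin{enumerate}
\item If $B+1\le N/\rho^{1/4}$ and $C_1\ge\rho^{5/2}$, the best ratio of a $B$-bit rounding algorithm is $\Theta(\sqrt\rho)$.
\item Let $c_0\lambda^2\le B\le N/\lambda$ and $\gamma=\min\{(N/B)^2,\sqrt\rho\}$. If $C_1\ge\gamma^5$, the best ratio of a deterministic $B$-bit algorithm is $\Theta(\gamma)$. The same holds for rounding algorithms.
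\item Let $c_0\lambda^2\le B\le N/\lambda^2$. If $C_1\ge N(N/B)^4$ and $\rho\ge N(N/B)^2$, the best ratio of a randomized $B$-bit algorithm is $\Theta(N/B)$.
\end{enumerate}
\end{corollary}

For example, take $C_1=N^{10}$, $C_M=N^{14}$, and $B=\lceil\sqrt N\rceil$ for large $N$. The best ratio is $\Theta(N)$ with randomized rounding and $\Theta(\sqrt N)$ with a randomized state.

\section{Conclusion}
For large costs and cost spreads, and for all memory sizes except polylogarithmic ranges at the two ends, the optimal ratio is quadratic in $N/B$ with a deterministic state and linear with a random state. The gain comes from randomizing which users are remembered. We have not determined the randomized trade-off for cost spreads below those in Theorem~\ref{thm:rand}, nor optimized the conditions on $C_1$. It is also open whether the linear bound holds without loss when the random seed counts as memory.

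\appendices

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}
We begin with two lemmas.

\begin{lemma}\label{lem:age}
If a schedule serves the users of a set $H$ a total of $\Gamma$ times, then
\[
J\ge\frac{|H|^2T^2}{4N(N+\Gamma)}.
\]
\end{lemma}
\begin{proof}
Cut the timeline of each $i\in H$ just before each slot in which $i$ is served. This gives at most $N+\Gamma$ intervals of total length $|H|T$. On an interval of length $y$, the sum of $a_i(t)+1$ is at least $y^2/2$. By Cauchy--Schwarz,
\[
N(J+T)\ge\frac{(|H|T)^2}{2(N+\Gamma)}.
\]
Now use $T\le J$.
\end{proof}

Let $H$ contain each user independently with probability $1/3$, and let $Y$ be its complement. For a nonempty family $\A$ of sets of users, put $\delta(H,\A)=\min_{S\in\A}|H\setminus S|$. The next lemma is a case of Talagrand's one-sided inequality for the two-point space \cite{talagrand}. We include the proof.

\begin{lemma}\label{lem:tal}
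If $\A$ is nonempty and closed under taking subsets, then $\Pr[Y\in\A]\cdot\E\,4^{\delta(H,\A)}\le1$.
\end{lemma}
\begin{proof}
We use induction on $N$, the case $N=0$ being trivial. Let $H'$ and $Y'$ be $H$ and $Y$ without user $N$, and set
\[
\A_0=\{S\in\A:N\notin S\},\quad \A_1=\{S\setminus\{N\}:N\in S\in\A\}.
\]
Put $\alpha=\Pr[Y'\in\A_0]>0$. Since $\A_1\subseteq\A_0$, we have $\Pr[Y'\in\A_1]=x\alpha$ for some $x\in[0,1]$. Thus $\Pr[Y\in\A]=\alpha(1+2x)/3$.

If $N\notin H$, then $\delta(H,\A)\le\delta(H',\A_0)$. If $N\in H$, then $\delta(H,\A)\le1+\delta(H',\A_0)$, and also $\delta(H,\A)\le\delta(H',\A_1)$ when $x>0$. By induction,
\[
\E\,4^{\delta(H,\A)}\le\frac{2+\min\{4,1/x\}}{3\alpha}.
\]
It remains to check that $(1+2x)(2+\min\{4,1/x\})\le9$. This is clear for $x\le1/4$. On $[1/4,1]$, the left side is the convex function $4+4x+1/x$, which equals $9$ at both ends.
\end{proof}

Let $K$ be the integer part of the square root of the minimum in the theorem. We may assume $K\ge2$ and must prove a ratio of $\Omega(K^2)$. Put $L=\lfloor\sqrt{C_1}\rfloor$. Then
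\[
B+1\le N/K,\qquad C_M\ge K^4C_1,\qquad L\ge K^5,
\]
and $C_1/4\le L^2\le C_1$. Take $F\ge K^2$ frames of $L$ slots each, so that $T=FL$.

\textit{Choosing the hidden set.} Call a set $S$ \textit{quiet} for $(t,\sigma)$ if, from state $\sigma$ in slot $t$, the offer $S$ gives transmission probability at most $1/K^2$. Let $\A_{t,\sigma}$ be the family of sets all of whose subsets are quiet. It is closed under taking subsets and does not depend on $H$. Define
\[
\delta_t=\max\{\delta(H,\A_{t,\sigma}):\sigma\text{ satisfies }Y\in\A_{t,\sigma}\},
\]
with $\delta_t=0$ if there is no such $\sigma$. For each nonempty $\A_{t,\sigma}$, Cauchy--Schwarz and Lemma~\ref{lem:tal} give
\[
\E\bigl[\mathbf 1\{Y\in\A_{t,\sigma}\}\,2^{\delta(H,\A_{t,\sigma})}\bigr]\le1.
\]
Hence $\E\,2^{\delta_t}\le1+2^B$, and Jensen's inequality gives $\E\,\delta_t\le B+1\le N/K$.

By Markov's inequality, $\sum_t\delta_t>6TN/K$ has probability at most $1/6$. Since $\E|H|=N/3$ and $|H|\le N$, the event $|H|\ge N/6$ has probability at least $1/5$. We may therefore fix $H$ with
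\[
|H|\ge N/6,\qquad \sum\nolimits_t\delta_t\le6TN/K.
\]
Let $\Delta_f$ be three times the average of $\delta_t$ over frame $f$. Then $\sum_f\Delta_f\le18FN/K$, and at most $L/3$ slots of frame $f$ have $\delta_t>\Delta_f$.

\textit{Constructing the pattern.} For $f>K$, let $R_f$ consist of the users of $H$ that were in no offer during frames $f-K,\dots,f-1$. For $f\le K$, let $R_f=\emptyset$. The first slot of frame $f$ offers $Y\cup R_f$. In each later slot $t$ of the frame, put $\sigma=\sigma(t-1)$ and use the first rule that applies.
\begin{enumerate}
\item If $\delta_t>\Delta_f$, or if rule~3 has already been used in this frame, offer $\emptyset$.
\item If $Y\notin\A_{t,\sigma}$, offer a subset of $Y$ that is not quiet. Call this offer a \textit{decoy}.
\item Otherwise, $\delta(H,\A_{t,\sigma})\le\Delta_f$. Offer a quiet set $S\subseteq H$ with $|H\setminus S|\le\Delta_f$. Call this offer the \textit{gift} of the frame.
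\end{enumerate}
Because the state is deterministic, these rules define one fixed pattern.

Let $W$ be the number of frames without a gift. Each has at least $L-1-L/3\ge L/2$ decoys. Let $r_f$ count the users of $H$ outside the gift of frame $f$, with $r_f=|H|$ if there is no gift. Then
\begin{equation}\label{eq:rf}
\sum_fr_f\le\frac{18FN}K+WN,\qquad\sum_f|R_f|\le\frac1K\sum_fr_f.
\end{equation}
For the second inequality, a user in $R_f$ is counted in each of $r_{f-K},\dots,r_{f-1}$. These blocks of frames are disjoint for the same user, because that user is offered in frame $f$.

\textit{Bounding the offline cost.} Transmit at level $1$ in the first slot of each frame and at each gift. Every age is then at most $(K+1)L\le2KL$. In frame $f$, at most $r_{f-1}$ users have an age above $2L$, where $r_0=0$. Hence
\begin{align*}
\OPT&\le2FC_1+2FL^2+\frac{2KL^2}N\sum_fr_f\\
&\le(40F+2KW)\,C_1.
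\end{align*}

\textit{Bounding the online cost.} If $W\ge F/K$, then $\OPT\le42KWC_1$. The decoys give $\E J\ge WLC_1/(2K^2)\ge WK^3C_1/2$, so the ratio is at least $K^2/84$.

Suppose that $W<F/K$, so that $\OPT\le42FC_1$. If the expected number of level-$M$ transmissions is at least $F/K^2$, then $\E J\ge FK^2C_1$ and we are done. Otherwise, let $\Gamma$ count the services to users of $H$. In expectation, level $M$ contributes at most $FN/K^2$. At lower levels, the quiet gifts contribute at most $FN/K^2$, and the sets $R_f$ contribute at most $19FN/K^2$ by Eq.~(\ref{eq:rf}). Since $F\ge K^2$, we get $N+\E\Gamma\le22FN/K^2$. Lemma~\ref{lem:age} and Jensen's inequality yield
\[
\E J\ge\frac{(N/6)^2F^2L^2}{4N\cdot22FN/K^2}=\frac{FL^2K^2}{3168}.
\]
As $L^2\ge C_1/4$, the ratio is again $\Omega(K^2)$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:rand}}\label{app:rand}
We use Yao's principle \cite{yao}. Put $L=\sqrt{NC_1}$ and $\eta=N/L$, and take $T\ge KL$. The assumptions give $\eta\le1/K^2$ and $C_M\ge K^2L^2$.

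Draw $H$ and $Y$ as in Lemma~\ref{lem:tal}. In each slot, independently draw a uniform user $I_t$ and a coin that shows heads with probability $\eta$. Offer $\{I_t\}$ if $I_t\in Y$ or the coin shows heads. Otherwise, offer $\emptyset$.

The schedule that uses level $1$ at every head spends $\eta C_1=L$ per slot in expectation. It serves a given user with probability $1/L$ in each slot, independently over slots. Its expected ages are thus at most $L$, and $\E\,\OPT\le2TL$.

Fix the algorithm's random string. Let $Q_{t,\sigma}$ be the set of users $i$ such that, from state $\sigma$ in slot $t$, the algorithm transmits when $\{i\}$ is offered. For any fixed set $Q$,
\[
\E\,2^{|Q\cap H|-|Q\cap Y|}=\Bigl(\frac13\cdot2+\frac23\cdot\frac12\Bigr)^{|Q|}=1.
\]
Write $Q_t=Q_{t,\sigma(t-1)}$. Summing over the $2^B$ states and applying Jensen's inequality gives
\[
\E|Q_t\cap H|\le\E|Q_t\cap Y|+B.
\]

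The draws in slot $t$ are independent of $(H,\sigma(t-1))$. Hence the probability of transmitting on an offer from $Y$ is $\E|Q_t\cap Y|/N$, and these probabilities sum to at most $\E J/C_1$. The probability of transmitting on an offer from $H$ is $\eta\,\E|Q_t\cap H|/N$. All other services to $H$ require level $M$. The number $\Gamma$ of services to $H$ therefore satisfies
\[
\E\Gamma\le\frac{\eta\,\E J}{C_1}+\frac{\eta TB}N+\frac{N\,\E J}{C_M}.
\]
If $\E J\le KTL$, each term on the right is at most $TN/(KL)$, and so is $N$. Lemma~\ref{lem:age} and Cauchy--Schwarz then give
\[
\E J\ge\frac{T^2}{4N}\cdot\frac{(\E|H|)^2}{N+\E\Gamma}\ge\frac{KTL}{144}.
\]
Thus $\E J\ge KTL/144\ge(K/288)\,\E\,\OPT$ in every case. Averaging over the random string proves the theorem.\hfill$\square$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Fix the pattern and an optimal schedule, with ages $a_i^*(t)$. Since $T\le\OPT$,
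\begin{equation}\label{eq:G}
\sum_{i,t}(a_i^*(t)+1)\le2N\,\OPT.
\end{equation}

We first study one tracker with parameters $(m,w,D)$. A token is \textit{present} in a slot if it is in the pool at Line~\ref{l:propose}. By Line~\ref{l:counter}, a counter holds the value $h$ for $2^h$ or $2^{h+1}$ slots before it increases. Hence, in the $x$th slot in which a token is present,
\begin{equation}\label{eq:counter}
2^h\le x<4\cdot2^h.
\end{equation}

A \textit{piece} is an interval within $\{1,\dots,T\}$ together with a token that is present throughout it. For a piece of length $y$, let $u$ be the largest $n\le y-1$ such that the optimal schedule serves its user in its $n$th slot. Put $u=0$ if there is no such $n$.

\begin{lemma}\label{lem:charge}
For any family of pieces in which the pieces of each user are disjoint,
\[
\sum u^2\le\frac{16N}w\OPT,\qquad\sum y^2\le\Bigl(8+\frac{32}w\Bigr)N\,\OPT.
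\]
The tracker's proposals have total cost at most $(8w+32)\OPT$.
\end{lemma}
\begin{proof}
Charge each piece with $u\ge1$ to its $u$th slot. Consider a charged slot $t$, and let $k^*$ be the optimal decision there. The charged pieces belong to distinct users $i$ with $\ell_i(t)\le k^*$, and their tokens survive Line~\ref{l:remove}. The proposal is therefore below $k^*$, so $k^*$ violates Eq.~(\ref{eq:test}). By Eq.~(\ref{eq:counter}), the values $u^2$ charged to $t$ sum to at most $16NC_{k^*}/w$. Summing over $t$ gives the first bound.

In slots $u+1,\dots,y-1$ of a piece, the optimal ages are at least $1,\dots,y-u-1$. Thus the sum of $a_i^*(t)+1$ over the piece is at least $(y-u)^2/2$. The second bound follows from $y^2\le2u^2+2(y-u)^2$ and Eq.~(\ref{eq:G}).

Finally, by Eqs.~(\ref{eq:test}) and~(\ref{eq:counter}), a proposal costs at most $w/N$ times the sum of the squared lifetimes of the tokens it removes. Apply the second bound to these lifetimes.
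\end{proof}

\begin{lemma}\label{lem:round}
Let $\kappa=N/m$, and let $Z$ be the sum of $z^2$ over the rounds that begin by slot $T$. Then
\begin{align*}
Z&=O(\kappa^2+\kappa^2/w)\,\OPT&&\text{(deterministic),}\\
\E Z&=O(\kappa+\kappa^2/w)\,\OPT&&\text{(randomized).}
\end{align*}
\end{lemma}
\begin{proof}
Let $Z'$ be the same sum over the failed rounds that end by slot $T$. A round either has length $2$ or follows a failed round of half its length. Hence $Z\le4T+4Z'$.

Cut all token lifetimes at round boundaries. A round then contains at most $m$ inherited pieces and at most $N$ new pieces. For one round, let $Q=\sum y^2$ and $U=\sum u^2$ over its pieces. In a failed round, Line~\ref{l:advance} increases $\beta$ fewer than $z/2$ times, and the pool is full in every other slot. Therefore
\begin{equation}\label{eq:fail}
\sum y\ge mz/2.
\end{equation}
Cauchy--Schwarz gives $z^2\le8NQ/m^2$. Summing over failed rounds and applying Lemma~\ref{lem:charge} proves the deterministic bound.

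For the randomized bound, condition on the history before a round that ends by slot $T$. This fixes the slots of the round. Let $\tau_i$ be the slot in which user $i$ is visited, if there is one. We claim that, for every slot $\tau$,
\begin{equation}\label{eq:spread}
\Pr[\tau_i=\tau]\le2/z.
\end{equation}
Fix the buckets of all other users, and compare two runs in which $i$ has buckets $b<b'$. Suppose that the first run visits $i$ in slot $\tau$. The runs agree up to that visit. Indeed, they agree on all buckets before $b$. On bucket $b$, a full pool stops both runs without advancing $\beta$, and otherwise both visit the next user preceding $i$, as long as one exists. The second run thus works on bucket $b$ in slot $\tau$ and cannot visit $i$ in that slot. So at most one of the $z/2$ buckets gives $\tau_i=\tau$, which proves Eq.~(\ref{eq:spread}).

For a slot $\tau$ of the round, let $X_i(\tau)$ count the slots $t\ge\tau$ of the round with $t-\tau\le2a_i^*(t)$. Note that $X_i(\tau)\ge1$. Let $G$ be the sum of $a_i^*(t)+1$ over all users and all slots of the round. Each pair $(i,t)$ is counted for at most $2a_i^*(t)+1$ values of $\tau$, so $\sum_{i,\tau}X_i(\tau)\le2G$. Let $V$ be the sum of $X_i(\tau_i)$ over the visited users. Eq.~(\ref{eq:spread}) gives $\E V\le4G/z$.

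A new piece of user $i$ begins in slot $\tau_i$. If $\max\{1,2u\}\le n\le y-1$, the optimal age in its $n$th slot is at least $n-u\ge n/2$, so this slot is counted in $X_i(\tau_i)$. It follows that $y\le2u+2X_i(\tau_i)$. Applying Cauchy--Schwarz to the inherited lengths and to the values $u$, we obtain
\[
\sum y\le\sqrt{mQ}+2\sqrt{NU}+2V.
\]
If the round fails, one of these three terms is at least $mz/6$ by Eq.~(\ref{eq:fail}). Hence
\[
z^2\mathbf 1\{\text{fail}\}\le\frac{36Q}m+\frac{144NU}{m^2}+z^2\mathbf 1\Bigl\{V\ge\frac{mz}{12}\Bigr\}.
\]
By Markov's inequality, the last term has conditional expectation at most $48G/m$. Sum over the rounds and use Lemma~\ref{lem:charge} and Eq.~(\ref{eq:G}). Since $\kappa\ge1$, this gives $\E Z'=O(\kappa+\kappa^2/w)\OPT$.
\end{proof}

We now consider the trackers in Eq.~(\ref{eq:param}). Let $Z_j$ be the quantity $Z$ of tracker $j$.

\textit{Transmission cost.} The largest proposal costs at most the sum of the costs of all proposals. By Lemma~\ref{lem:charge}, the total is at most $(8K+32q)\OPT$.

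\textit{Age cost.} Consider the latest successful round of tracker $j$ that ends by slot $t$. Let $P_j(t)$ count the slots from the beginning of that round through $t$. Put $P_j(t)=t$ if there is no such round. We have
\begin{equation}\label{eq:P}
\sum_tP_j(t)\le8Z_j.
\end{equation}
To see this, cut the sequence of rounds after each success. Let $e_1,e_2,\dots$ be the lengths of the resulting groups, and put $e_0=0$. Round lengths double within a group, so $e_\nu$ is at most twice the length of its last round. In group $\nu$, we have $P_j(t)\le e_{\nu-1}+e_\nu$. The left side of Eq.~(\ref{eq:P}) is thus at most $2\sum_\nu e_\nu^2\le8Z_j$.

Suppose that $a_i(t)>P_j(t)$. Then the successful round above exists, user $i$ was visited in it, and $i$ has not been served since it began. Line~\ref{l:remove} removes only tokens of served users. So the token of $i$ was discarded in that round if $j<q$, and it is still in the pool if $j=q$.

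Let $j<q$. A token discarded in Line~\ref{l:discard} was in the pool just before each of $D_j$ visits. A round has at most $N$ visits, so it has at most $m_jN/D_j$ such tokens. Line~\ref{l:empty} discards at most $m_j$ more. Hence at most $\epsilon_jN$ users have $a_i(t)>P_j(t)$, where
\[
\epsilon_j=16^{-j}+2^{-j}/K.
\]
The same formula gives $\epsilon_0\ge1$.

Call a user \textit{untracked} in slot $t$ if tracker $q$ has no token for it at the end of the slot. Such a user has $a_i(t)\le P_q(t)$. Grouping these users by the first $j$ with $a_i(t)\le P_j(t)$ gives
\begin{equation}\label{eq:untracked}
\frac1N\sum_{i\text{ untracked}}a_i(t)\le\sum_{j=1}^q\epsilon_{j-1}P_j(t).
\end{equation}

Tracker $q$ never discards a token. A maximal interval in which a user is not served therefore consists of $g\ge0$ untracked slots followed by a piece of length $y\ge0$. The sum of its ages is at most $(g+y)^2\le2g^2+2y^2$. Moreover, $2g^2$ is at most four times the sum of the ages in its untracked slots. By Eqs.~(\ref{eq:P}) and~(\ref{eq:untracked}) and Lemma~\ref{lem:charge}, the total age cost is at most
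\begin{equation}\label{eq:agecost}
32\sum_{j=1}^q\epsilon_{j-1}Z_j+\Bigl(16+\frac{64}{w_q}\Bigr)\OPT.
\end{equation}

Here $1/w_q\le\lambda$. Tracker $j$ has $\kappa=2^jK$ and $\kappa^2/w_j=8^jK$. By Lemma~\ref{lem:round}, the deterministic age cost is at most a constant times $\OPT$ times
\[
\lambda+\sum_{j=1}^q\Bigl(16^{-j}+\frac{2^{-j}}K\Bigr)(4^jK^2+8^jK)=O(K^2+\lambda^2).
\]
For the expected randomized age cost, the corresponding factor is
\[
\lambda+\sum_{j=1}^q\Bigl(16^{-j}+\frac{2^{-j}}K\Bigr)(2^jK+8^jK)=O(K+\lambda^2).
\]

\textit{Memory.} Since $w_j\ge1/\lambda$, a token with $4^h\ge\lambda NC_M$ triggers level $M$ and is removed. Counters are therefore $O(\lambda)$, and lifetimes are $2^{O(\lambda)}$. By Eq.~(\ref{eq:fail}), round lengths are also $2^{O(\lambda)}$.

Each tracker stores $z$, $\beta$, its position in the round, and its number of visits in $O(\lambda)$ bits. The random buckets are read from a separate part of $\omega$ for each tracker and each starting slot. Thus the list of users, ordered by bucket and then by index, can be recomputed in every slot. The visited users form a prefix of this list.

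For $j<q$, all tokens belong to the last $D_j$ visited users. There are at most $(eD_j/m_j)^{m_j}$ possible sets of such tokens, so the set takes $O(jm_j)$ bits. Equal counters are updated alike, and a counter grows by at most one per slot. The counters are therefore non-increasing in order of creation, and writing their differences in unary takes $O(m_j+\lambda)$ bits. Tracker $q$ lists its at most $m/\lambda$ tokens explicitly, using $O(\lambda)$ bits for each.

The total is at most $c(m+\lambda^2)$ bits for an absolute constant $c\ge1$. Put $c_0=2c$, and let $m$ be the largest power of two not exceeding $B/c_0$. Then $\lambda\le m\le N$, the state fits in $B$ bits, and $K=O(N/B)$. This proves both ratios.

For the single tracker $(N,1,\infty)$, the argument for Eq.~(\ref{eq:agecost}) bounds the age cost by $32Z+80\,\OPT$. Lemmas~\ref{lem:charge} and~\ref{lem:round} then give a constant ratio. Its pool is stored as one counter or blank per user, so it uses $O(N\log\lambda+\lambda)$ bits.\hfill$\square$

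\section{Proof of Theorem~\ref{thm:periodic}}\label{app:periodic}
Put $P=\lceil\sqrt{C_M}\rceil$. The transmission cost $\lfloor T/P\rfloor C_M$ and the age cost are each at most $T\min\{T,P\}$. Hence $J\le4T\min\{T,\sqrt{C_M}\}$.

Suppose that an optimal schedule transmits $n$ times. Applying Lemma~\ref{lem:age} to all users gives
\[
\OPT\ge\max\Bigl\{nC_1,\ \frac{T^2}{4(1+n)}\Bigr\}.
\]
This is $T^2/4$ if $n=0$ and at least $T\sqrt{C_1/8}$ otherwise. Thus $\OPT\ge T\min\{T,\sqrt{C_1}\}/4$, and the ratio is at most $16\sqrt{C_M/C_1}$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{kaul} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{hsu} Y.-P. Hsu, ``Efficient broadcast for timely updates in mobile networks,'' arXiv:2011.11463, 2020.
\bibitem{tseng} Y.-H. Tseng and Y.-P. Hsu, ``Online energy-efficient scheduling for timely information downloads in mobile networks,'' in \emph{Proc. IEEE ISIT}, 2019, arXiv:1901.03137.
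\bibitem{liu} Z.~Liu, K.~Zhang, B.~Li, Y.~Sun, Y.~T. Hou, and B.~Ji, ``Learning-augmented online minimization of age of information and transmission costs,'' arXiv:2403.02573, 2024.
\bibitem{hsutseng} Y.-P. Hsu and Y.-H. Tseng, ``Timely information updating for mobile devices without and with ML advice,'' arXiv:2512.17381, 2025.
\bibitem{banerjee} S.~Banerjee, R.~Bhattacharjee, and A.~Sinha, ``Fundamental limits of age-of-information in stationary and non-stationary environments,'' arXiv:2001.05471, 2020.
\bibitem{raghavan} P.~Raghavan and M.~Snir, ``Memory versus randomization in on-line algorithms,'' \emph{IBM J. Res. Develop.}, vol.~38, no.~6, 1994.
\bibitem{gamarnik} D.~Gamarnik, J.~N. Tsitsiklis, and M.~Zubeldia, ``A lower bound on the queueing delay in resource constrained load balancing,'' arXiv:1807.02882, 2018.
\bibitem{srinivas} V.~Srinivas, D.~P. Woodruff, Z.~Xu, and S.~Zhou, ``Memory bounds for the experts problem,'' in \emph{Proc. ACM STOC}, 2022.
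\bibitem{woodruff} D.~P. Woodruff, F.~Zhang, and S.~Zhou, ``Streaming algorithms for learning with experts: Deterministic versus robust,'' arXiv:2303.01709, 2023.
\bibitem{datar} M.~Datar, A.~Gionis, P.~Indyk, and R.~Motwani, ``Maintaining stream statistics over sliding windows,'' \emph{SIAM J. Comput.}, vol.~31, no.~6, 2002.
\bibitem{dooly} D.~R. Dooly, S.~A. Goldman, and S.~D. Scott, ``On-line analysis of the TCP acknowledgment delay problem,'' \emph{J. ACM}, vol.~48, no.~2, 2001.
\bibitem{talagrand} M.~Talagrand, ``Concentration of measure and isoperimetric inequalities in product spaces,'' \emph{Publ. Math. IH\'ES}, vol.~81, pp.~73--205, 1995.
\bibitem{yao} A.~C.-C. Yao, ``Probabilistic computations: Toward a unified measure of complexity,'' in \emph{Proc. IEEE FOCS}, 1977.
\end{thebibliography}

\end{document}
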